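\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of Polynomial-Time Solvability for the\\ Multi-Dimensional Slope Change Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The slope change problem asks for the moment at which the trends of several time series bend together. Each of $J$ series of length $T$ is fitted by two lines that meet at a shared real breakpoint, and at most $k$ series may bend. Narula and Dey proved that the problem can be solved exactly in polynomial time for the $\ell_1$, $\ell_2$, and $\ell_\infty$ losses, with explicit operation counts. We give a shorter and more elementary proof of their full theorem. For the $\ell_\infty$ loss, we use three times the fact that pairwise intersecting intervals have a common point. For the $\ell_1$ and $\ell_2$ losses, all envelopes and support selections come from one counting identity, which is evaluated by sorting and running sums. The proof needs no linear programming, no search trees, and no general continuity theorem. It matches the known operation counts for the $\ell_2$ loss and lowers them for the other two. It also shows that the $\ell_1$ problem has an optimal breakpoint of algebraic degree at most $2T-2$, however many series there are.
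\end{abstract}

\section{Introduction}

When one event alters the trends of many signals, its time can be estimated by fitting a broken line to every signal and requiring all these lines to break together. The shared breakpoint couples the signals in a nonconvex way, and a limit on the number of affected signals adds a combinatorial choice. Narula and Dey \cite{nd} showed that the resulting problem is nevertheless solvable in polynomial time. This paper gives a simpler proof of their theorem, including all of its operation counts.

\subsection{Problem formulation}

The data $\mathcal{D}$ consist of rational times $x_1<\cdots<x_T$, where $T\geq4$, and of a vector $y^j\in\Q^T$ for each dimension $j\in[J]$. A \emph{fit} with breakpoint $z$ is a function
$$x\mapsto\alpha+\beta x+\delta(x-z)_+,\qquad (t)_+:=\max\{t,0\}.$$
Its graph consists of two lines joined above $z$. For fixed $z$, the fits form a vector space of dimension three. Choosing one fit for each dimension leaves the residuals
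$$r_i^j=y_i^j-\alpha_j-\beta_jx_i-\delta_j(x_i-z)_+.$$
Let $L_1(r):=\sum_{i,j}|r_i^j|$, $L_2(r):=\sum_{i,j}(r_i^j)^2$, and $L_\infty(r):=\max_{i,j}|r_i^j|$. For $k\in\{0,\ldots,J\}$, the \emph{slope change problem} is
\begin{equation}\label{eq:problem}
\min\big\{L_p(r):\ z\in[x_2,x_{T-1}],\ \alpha,\beta,\delta\in\R^J,\ \|\delta\|_0\leq k\big\},
\end{equation}
where $\|\delta\|_0$ counts the nonzero entries of $\delta$. The problem is \emph{dense} if $k=J$ and \emph{sparse} otherwise.

\subsection{Related literature}

\paragraph{Single-dimension time series.} The idea of treating each gap between consecutive times separately goes back to Hudson \cite{hudson}, who considered least squares. Geometric algorithms for a polyline with one joint are given in \cite{aronov} for the $\ell_1$ and $\ell_2$ losses and in \cite{diaz} for the $\ell_\infty$ loss.

\paragraph{Shared breakpoints.} The only earlier proof of polynomial-time solvability of \eqref{eq:problem} that we know is that of \cite{nd}. It studies the best error of one dimension as a function of $z$, and proves continuity by compactness and Berge's theorem. For $p\in\{1,\infty\}$, it enumerates the vertices of two parametric linear programs and computes an envelope of partially defined functions with a balanced search tree. The three sparse problems then use, respectively, a second sweep, linear-time linear programming, and linear-time selection. We dispense with all of these tools.

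We keep several ideas of \cite{nd} and reprove them. They are the reduction in Steps~1 and~2 below, the dense least-squares argument, the use of $\ell_1$ fits through three observations, the search among stationary points, and the rules for choosing the $k$ dimensions. Our contributions are formula \eqref{eq:linf}, which makes envelopes unnecessary for $p=\infty$, the location of the poles for $p=1$ in \eqref{eq:pole}, and the use of identity \eqref{eq:rank} for all remaining combinatorial work.

\paragraph{Approximation and Helly's theorem.} It is classical that a best $\ell_1$ fit can be chosen to interpolate \cite{bloomfield}, and that a discrete minimax error is decided by a small subset of the data \cite{cheney}. Formula \eqref{eq:linf} is an explicit instance of the latter fact. Its proof amounts to Fourier--Motzkin elimination, and its last step is the pairwise formula for a weighted center on a line \cite{dearing}. Formula \eqref{eq:pairs} is the one-dimensional case of the Helly argument behind quasiconvex programming \cite{amenta,eppstein}.

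\paragraph{Parametric selection.} Following the $k$ largest of $n$ curves through their crossings is a known technique. For example, it solves rank-two sparse principal component analysis in $O(n^2\log n)$ time \cite{asteris}. We never maintain the order of the curves. We compute the rank of each curve separately, as in sorting by comparison counting \cite[Section~5.2]{knuth}, so that simultaneous crossings need no special treatment.

\section{Main complexity results}

Write $\langle\mathcal{D}\rangle$ for the number of bits in the data. An example in \cite{nd} has an irrational optimal breakpoint, so we adopt the output convention of that paper.

\begin{definition}\label{def:solve}
To \emph{solve} \eqref{eq:problem} is to output an optimal solution in the following form. The breakpoint $z^\star$ is given by a nonzero rational polynomial and a rational interval in which $z^\star$ is the only root. The entries of $\alpha^\star,\beta^\star,\delta^\star$ are given as rational functions of $z^\star$ over $\Q$.
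\end{definition}

We also count as in \cite{nd}. An \emph{operation} is an arithmetic step in $\Q$ or in a real quadratic field, the solution of a rational quadratic equation, or the comparison of two numbers of degree at most two over $\Q$. Two further primitives occur for $p=1$. A \emph{root isolation} represents all real roots of a nonzero rational polynomial as in Definition~\ref{def:solve}. An \emph{algebraic comparison} finds the sign of $R_1(\zeta_1)-R_2(\zeta_2)$, where $\zeta_1,\zeta_2$ are so represented and $R_1,R_2\in\Q(z)$ are defined at these points. Each of these tasks takes time polynomial in the degrees and encoding lengths of its input \cite{bpr,loos}.

\subsection{Poly-time complexity}

\begin{theorem}\label{thm:main}
Let $p\in\{1,2,\infty\}$ and $0\leq k\leq J$. Problem \eqref{eq:problem} can be solved within the counts in the column ``This paper'' of Table~\ref{tab:counts}. The encoding lengths of all numbers computed, and hence the total running time, are polynomial in $T$, $J$, and $\langle\mathcal{D}\rangle$. For $p\in\{2,\infty\}$, the returned breakpoint has degree at most two over $\Q$. For $p=1$, root isolations occur only if $k\geq2$, their polynomials have degree at most $\Delta:=2\min\{k,T\}-2$, and the returned breakpoint has degree at most $\max\{2,\Delta\}$.
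\end{theorem}

\begin{table}[htbp]
\centering
\caption{Upper bounds, up to constant factors, on the work of the algorithms.}
\label{tab:counts}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
\hline
\textbf{Variant} & \textbf{Counted} & \textbf{This paper} & \textbf{Narula and Dey \cite{nd}}\\
\hline
$p=2$, dense & operations & $JT$ & $JT$\\
$p=2$, sparse & operations & $J^2T\log J$ & $J^2T\log J$\\
\hline
$p=\infty$, dense & operations & $J^2T^9$ & $J^3T^9\log(JT)$\\
$p=\infty$, sparse & operations & $JT+J\log J+k^2T^9$ & $JT+J\log J+k^3T^9\log(kT)$\\
\hline
$p=1$, dense & operations & $JT^8(T+J^2)$ & $J^3T^9+JT^9\log(JT)$\\
 & root isolations & $JT^8$ & $JT^9$\\
 & algebraic comparisons & $J^2T^8$ & $J^2T^9$\\
\hline
$p=1$, sparse & operations & $J^2T^8(T+k^2+\log J)$ & $(J+k^2)J^3T^9+JT^9\log(JT)$\\
 & root isolations & $J^2T^8$ & $J^3T^9$\\
 & algebraic comparisons & $kJ^2T^8$ & $kJ^3T^9$\\
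\hline
\end{tabular}
\end{table}

No count exceeds its counterpart in \cite{nd}, where the degree bound is $2k-2$ in place of $\Delta$. Hence Theorem~\ref{thm:main} contains \cite[Theorem~1]{nd}.

\subsection{Outline of the proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: reduction to intervals.} For each $m\in\{2,\ldots,T-2\}$, we solve the problem with $z$ confined to $\I:=[x_m,x_{m+1}]$, and we keep the best answer. From now on $m$ is fixed. The index sets $\{1,\ldots,m\}$ and $\{m+1,\ldots,T\}$ are the two \emph{sides}, and we use the same word for the half-lines $x\leq z$ and $x\geq z$. Each side has at least two indices. Therefore, for $z\in\I$,
\begin{equation}\label{eq:vanish}
\text{a fit that vanishes at $x_1,\ldots,x_T$ is identically zero.}
\end{equation}

\paragraph{Step 2: decoupling for fixed $z$.} The \emph{error} of a fit in dimension $j$ is the loss of its $T$ residuals. Let $f_j(z)$ be the least error of a fit with breakpoint $z$, and let $U_j\geq f_j(z)$ be the least error of a line. Both are attained, since they are distances, or squared distances, from $y^j$ to subspaces of $\R^T$. Let $F(z)$ be the optimal loss for fixed $z$. For $p\in\{1,2\}$,
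\begin{equation}\label{eq:F}
F(z)=\sum_{j\in[J]}U_j+\min_{S\subseteq[J],\,|S|=k}\ \sum_{j\in S}\big(f_j(z)-U_j\big),
\end{equation}
which is $\sum_jf_j(z)$ in the dense case. In the dense case for $p=\infty$, we have $F=\max_jf_j$.

\paragraph{Step 3: a formula for each $f_j$.} A \emph{pair} $e=\{a,b\}$ consists of two distinct indices on the same side. Its \emph{chord} in dimension $j$ is the line $\ell_e$ through $(x_a,y_a^j)$ and $(x_b,y_b^j)$. For $p=\infty$, we show that $f_j(z)$ is the largest weighted gap at $z$ between two chords. For $p=1$, it is the least error of a fit that follows a chord and then turns toward one observation. For $p=2$, it is given by orthogonal projection. Continuity can be read off from each formula.

\paragraph{Step 4: aggregation.} For $p=\infty$, the function $F$ is a maximum of monotone functions, and two of them decide its minimum. For $p\in\{1,2\}$, all pieces of all $f_j$ lie in one vector space of small dimension. We add their coefficient vectors and differentiate.

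\paragraph{Step 5: support selection.} The minimum in \eqref{eq:F} is the sum of the $k$ smallest of $J$ functions. Lemma~\ref{lem:count} computes such sums, and it also computes the minimum in Step~3 for $p=1$. For $p=\infty$, the support can be chosen before $z$.

\section{Polynomial-Time Solvability: Dense Setting}
\label{sec:dense}

\subsection{Preliminaries}

Fix one of the three lists of functions
$$(1),\qquad(1,z,z^2),\qquad\Big(1,\frac1{z-x_1},\ldots,\frac1{z-x_T}\Big),$$
and let $d$ be its length. A \emph{piecewise function} is stored as a sorted sequence of cut points of degree at most two over $\Q$, which divide $\I$ into open \emph{cells}, together with a vector in $\Q^d$ for each cell. This vector expresses the \emph{piece} on that cell as a combination of the listed functions. No values are stored at the ends of cells. A piece is \emph{simple} if it is a polynomial of degree at most two or has the form $A+B/(z-x_c)$.

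\begin{lemma}\label{lem:count}
Let $g_1,\ldots,g_n$ be piecewise functions over the same list, each with at most $q$ cells, and let $\lambda:=d+\log(nq)$.
\begin{enumerate}
\item[(a)] Their sum can be computed, with at most $nq$ cells, in $O(nq\lambda)$ operations.
\item[(b)] If all pieces are simple and $s\in[n]$, the pointwise sum of the $s$ smallest of $g_1,\ldots,g_n$ can be computed, with $O(n^2q)$ cells, in $O(n^2q\lambda)$ operations. Each of its pieces is a sum of $s$ given pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each cut point of each function, record the jump of its coefficient vector. Sort the jumps by position, add those at the same position, and take running sums, starting from the sum of the $n$ leftmost vectors.

(b) Let $\chi_{ab}(z):=1$ if $(g_b(z),b)\leq(g_a(z),a)$ lexicographically, and $\chi_{ab}(z):=0$ otherwise. The difference of two simple pieces is a polynomial of degree at most two, divided by a polynomial with no zero in the interior of $\I$. So we merge the cut points of $g_a$ and $g_b$ and cut each resulting cell at most twice more. This gives $\chi_{ab}$ as a step function with at most $6q$ cells, in $O(qd)$ operations. The required function is
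\begin{equation}\label{eq:rank}
\sum_{a\in[n]}[\operatorname{rank}_a\leq s]\,g_a,\qquad\text{where}\quad\operatorname{rank}_a:=\sum_{b\in[n]}\chi_{ab}
\end{equation}
and the bracket is $1$ if its condition holds and $0$ otherwise. Indeed, at each point the ranks number the functions from $1$ to $n$ in nondecreasing order of value. By (a), each $\operatorname{rank}_a$, and hence each term of the outer sum, is obtained with $O(nq)$ cells in $O(nq\lambda)$ operations. One more use of (a) adds the $n$ terms.
\end{proof}

The other tool is Helly's theorem on the line.
\begin{quote}
(H) If finitely many closed intervals, at least one of them bounded, intersect two by two, then their largest left endpoint belongs to all of them.
\end{quote}
This holds because no left endpoint can exceed a right endpoint.

\subsection{The $\ell_2$ loss}
\label{sec:l2}

This subsection follows \cite{nd}.

\begin{lemma}\label{lem:l2}
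On $\I$ we have $f_j=U_j-\nu_j^2/D$, where $\nu_j$ is affine and $D$ is a positive polynomial of degree at most two that does not depend on $j$. These rational polynomials and the numbers $U_j$ can be computed for all $j$ and all intervals in $O(JT)$ operations.
\end{lemma}

\begin{proof}
Let $\tilde x$ be the vector of times minus their mean. The map
$$Mv:=v-\frac{\1^\top v}{T}\,\1-\frac{\tilde x^\top v}{\|\tilde x\|^2}\,\tilde x$$
is the orthogonal projection that subtracts from $v$ its least-squares line. With $h:=((x_i-z)_+)_{i\in[T]}$, we get $U_j=\|My^j\|^2$ and $f_j(z)=\min_\delta\|My^j-\delta Mh\|^2$. By \eqref{eq:vanish}, $Mh\neq0$. The minimum is therefore $U_j-\nu_j^2/D$, attained at $\delta=\nu_j/D$, where
$$\nu_j:=(My^j)^\top h,\qquad D:=\|Mh\|^2=h^\top h-\frac{(\1^\top h)^2}{T}-\frac{(\tilde x^\top h)^2}{\|\tilde x\|^2}.$$
Now $h_i=0$ for $i\leq m$ and $h_i=x_i-z$ for $i>m$. This gives the degrees. It also shows that every inner product with $h$ is a polynomial in $z$ whose coefficients are sums over $i>m$ of numbers independent of $m$. There are $O(J)$ such sums, and each is tabulated for all $m$ in $O(T)$ operations.
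\end{proof}

\paragraph{Aggregation and candidates (Step 4).} We have $F=\sum_jU_j-N/D$ with $N:=\sum_j\nu_j^2$. The polynomial $N'D-ND'$ has degree at most two, because the cubic terms cancel. If it is zero, then $F$ is constant. Otherwise we compare $F$ at its roots in $\I$ and at the ends of $\I$.

\paragraph{Recovery and operation count.} Set $\delta_j^\star:=\nu_j(z^\star)/D(z^\star)$, and let $\alpha_j^\star+\beta_j^\star x$ be the least-squares line of $y^j-\delta_j^\star h$. This is done once and costs $O(JT)$ operations. Each interval costs $O(J)$, so the total is $O(JT)$.

\subsection{The $\ell_\infty$ loss}
\label{sec:linf}

Give the pair $e=\{a,b\}$ the weight
$$w_e(z):=\frac{|z-x_a|+|z-x_b|}{|x_a-x_b|}\geq1.$$
It is affine on $\I$, since no time lies in the interior of $\I$.

\begin{lemma}\label{lem:linf}
For $z\in\I$, with chords taken in dimension $j$ and with $e,e'$ ranging over all pairs,
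\begin{equation}\label{eq:linf}
f_j(z)=\max_{e,e'}\ \frac{\ell_e(z)-\ell_{e'}(z)}{w_e(z)+w_{e'}(z)}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are nonnegative, as $e=e'$ is allowed. Fix $\eta\geq0$. We ask when some fit has error at most $\eta$. A fit is specified by its height $u$ at $z$ and by one slope for each side. Given $u$, the slopes acceptable to observation $i$ form the closed interval
$$\Sigma_i:=\{\sigma\in\R:\ |y_i^j-u-\sigma(x_i-z)|\leq\eta\}.$$
It is bounded if $x_i\neq z$, and it is empty or all of $\R$ if $x_i=z$.

Let $e=\{a,b\}$ be a pair. The line with values $y_a^j+\varepsilon_a$ at $x_a$ and $y_b^j+\varepsilon_b$ at $x_b$ has at $z$ the height
$$\ell_e(z)+\varepsilon_a\frac{z-x_b}{x_a-x_b}+\varepsilon_b\frac{z-x_a}{x_b-x_a}.$$
Letting $\varepsilon_a,\varepsilon_b$ range over $[-\eta,\eta]$, we see that $\Sigma_a$ meets $\Sigma_b$ if and only if
\begin{equation}\label{eq:height}
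u\in\big[\ell_e(z)-\eta w_e(z),\ \ell_e(z)+\eta w_e(z)\big].
\end{equation}
By (H), each side has an acceptable slope if and only if \eqref{eq:height} holds for all pairs $e$. By (H) again, such a height $u$ exists if and only if $\ell_e(z)-\eta w_e(z)\leq\ell_{e'}(z)+\eta w_{e'}(z)$ for all $e,e'$. This says that $\eta$ is at least the right side of \eqref{eq:linf}.
\end{proof}

\paragraph{Aggregation and candidates (Step 4).} Let $\mathcal{G}$ be the family of the $O(JT^4)$ quotients in \eqref{eq:linf}, over all dimensions, so that $F=\max_{g\in\mathcal{G}}g$. Each $g$ is a ratio of affine functions with a positive denominator on $\I$, and is therefore continuous and monotone. Put
\begin{equation}\label{eq:pairs}
\eta^\star:=\max_{g,\tilde g\in\mathcal{G}}\ \min_{z\in\I}\ \max\{g(z),\tilde g(z)\}.
\end{equation}
Clearly $F\geq\eta^\star$ on $\I$. The sets $\{z\in\I:g(z)\leq\eta^\star\}$ are closed intervals, and they intersect two by two. By a third use of (H), their largest left endpoint $z^\star$ satisfies $F(z^\star)=\eta^\star$, so it is optimal.

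Two members of $\mathcal{G}$ either coincide or agree only at the roots of a nonzero rational polynomial of degree at most two. These roots cut $\I$ into at most three parts, on each of which the larger of the two functions is monotone. Hence each inner minimum in \eqref{eq:pairs} is found by testing at most four points, and $\eta^\star$ has degree at most two. Each left endpoint is $x_m$ or solves a linear equation over $\Q(\eta^\star)$, so $z^\star\in\Q(\eta^\star)$.

\paragraph{Recovery and operation count.} Take $z=z^\star$ and $\eta=\eta^\star$. In each dimension, (H) selects a height $u$ from the intervals \eqref{eq:height}, and then a left slope $\sigma_-$ and a right slope $\sigma_+$ from the intervals $\Sigma_i$. Return $(\alpha_j^\star,\beta_j^\star,\delta_j^\star):=(u-\sigma_-z^\star,\ \sigma_-,\ \sigma_+-\sigma_-)$. These are explicit rational functions of $z^\star$, since $\eta^\star=g(z^\star)$ for some $g\in\mathcal{G}$. The work is dominated by \eqref{eq:pairs}, which takes $O(J^2T^8)$ operations per interval and $O(J^2T^9)$ in all.

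\subsection{The $\ell_1$ loss}
\label{sec:l1}

Fix a dimension $j$, a pair $e$, and an index $c$ on the side opposite to $e$. Let $\rho_i:=y_i^j-\ell_e(x_i)$. For $z\in\I\setminus\{x_c\}$, exactly one fit interpolates the observations in $e\cup\{c\}$. It equals $\ell_e(x)$ on the side of $e$ and $\ell_e(x)+\rho_c(x-z)/(x_c-z)$ on the side of $c$. Its residual at $i$ is $\rho_i$ on the side of $e$, and on the side of $c$ it is
\begin{equation}\label{eq:pole}
\rho_i-\rho_c+\frac{\rho_c(x_i-x_c)}{z-x_c}.
\end{equation}
Let $g_{e,c}(z)$ be the error of this fit. If $x_c$ is an end of $\I$, define $g_{e,c}(x_c)$ as the limit. For $\rho_c=0$, this is the error of the line $\ell_e$. For $\rho_c\neq0$, it is $+\infty$, because the side of $c$ contains some $i\neq c$. Thus $g_{e,c}:\I\to[0,\infty]$ is continuous, and each finite value $g_{e,c}(z)$ is the error of a fit with breakpoint $z$.

\begin{lemma}\label{lem:l1}
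On $\I$ we have $f_j=\min_{e,c}g_{e,c}$. In particular, $f_j$ is continuous. It can be computed in $O(T^8)$ operations as a piecewise function with $O(T^7)$ cells and pieces of the form $A+B/(z-x_c)$.
\end{lemma}

\begin{proof}
We have just seen that $f_j\leq g_{e,c}$. For the converse, fix $z$ and choose an optimal fit $\varphi$ whose set $Z\subseteq[T]$ of zero residuals is as large as possible. We claim that no nonzero fit $\psi$ vanishes at all $x_i$ with $i\in Z$. Otherwise, by \eqref{eq:vanish}, there is a $t\neq0$ of least absolute value for which $\varphi+t\psi$ has a zero residual outside $Z$. No residual changes sign between $\varphi-t\psi$ and $\varphi+t\psi$, so the error is affine on this segment. It is minimal at the midpoint, and hence constant. Then $\varphi+t\psi$ contradicts the choice of $\varphi$.

Since the fits form a space of dimension three, the claim gives $|Z|\geq3$, so $Z$ contains a pair $e$. Now apply the claim to the fit that equals $0$ on the side of $e$ and $x-z$ on the other side. It shows that $Z$ contains an index $c$ on the other side with $x_c\neq z$. Hence $f_j(z)=g_{e,c}(z)$.

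Each residual \eqref{eq:pole} changes sign at most once inside $\I$, at a rational point. So Lemma~\ref{lem:count}(a) gives each $g_{e,c}$ in $O(T^2)$ operations, with $O(T)$ cells and pieces $A+B/(z-x_c)$. Lemma~\ref{lem:count}(b), with $s=1$, $n=O(T^3)$, $q=O(T)$, and $d=T+1$, gives their minimum.
\end{proof}

\begin{lemma}\label{lem:min}
Let $k\geq1$, and let $F:\I\to\R$ be continuous and given as a piecewise function with $K$ cells. Suppose that each piece is a sum of $k$ functions of the form $A+B/(z-x_c)$. Then a minimizer of $F$ of degree at most $\max\{2,\Delta\}$ can be found with $O(K(T+k^2))$ operations, $O(kK)$ algebraic comparisons, and at most $K$ root isolations of degree at most $\Delta$. No root isolation is needed if $k=1$.
\end{lemma}

\begin{proof}
On a cell, $F(z)=B_0+\sum_{c\in C}B_c/(z-x_c)$, where $B_c\neq0$ for $c\in C$ and $|C|\leq\min\{k,T\}$. Since $F$ is bounded, none of these poles is an end of the cell. By continuity, the formula holds on the closed cell. If $|C|\leq1$, then $F$ is monotone there, and we test the two ends. Otherwise we also test the zeros of $F'$ in the cell, which are the roots there of
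$$P(z):=\sum_{c\in C}B_c\prod_{c'\in C\setminus\{c\}}(z-x_{c'})^2.$$
This polynomial has degree at most $2|C|-2\leq\Delta$, and it is nonzero because $P(x_c)\neq0$ for $c\in C$. We read off $C$ in $O(T)$ operations, and we form $P$ in $O(k^2)$ operations by adding the fractions $B_c/(z-x_c)^2$ one at a time. Each cell has at most $2k$ candidates to locate and compare.
\end{proof}

\paragraph{Aggregation and candidates (Step 4).} Lemmas~\ref{lem:l1} and~\ref{lem:count}(a) give $F=\sum_jf_j$ with $K=O(JT^7)$ cells. Lemma~\ref{lem:min}, with $k=J$, minimizes it.

\paragraph{Recovery and operation count.} In each dimension, return the fit for which $g_{e,c}(z^\star)$ is smallest. Its coefficients are explicit rational functions of $z^\star$. Finding these fits takes $O(JT^4)$ operations and algebraic comparisons. Each interval takes $O(JT^7(T+J^2))$ operations, $O(JT^7)$ root isolations, and $O(J^2T^7)$ algebraic comparisons. Multiplying by $T$ gives the entries of Table~\ref{tab:counts}.

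\section{Polynomial-Time Solvability: Sparse Setting}
\label{sec:sparse}

For each loss, we first find a best line in every dimension. For $k=0$, these lines and $z^\star=x_2$ are the answer. Otherwise $1\leq k<J$. We then choose $k$ dimensions, recover their fits as in Section~\ref{sec:dense}, and keep the best lines in the remaining dimensions. For $p\in\{1,2\}$, the function $F$ in \eqref{eq:F} is continuous, as a minimum of finitely many continuous functions.

\subsection{$\ell_2$ loss with sparsity constraint}

The best lines were found in the proof of Lemma~\ref{lem:l2}. Since $D>0$, equation \eqref{eq:F} reads $F=\sum_jU_j-N/D$, where $-N$ is now the sum of the $k$ smallest of the polynomials $-\nu_j^2$. Lemma~\ref{lem:count}(b), with $n=J$, $q=1$, and $d=3$, gives $N$ with $O(J^2)$ cells in $O(J^2\log J)$ operations. On each closed cell, we minimize $F$ in $O(1)$ operations as in Section~\ref{sec:l2}. At the optimum, we choose the $k$ dimensions with the largest $\nu_j(z^\star)^2$. The total is $O(J^2T\log J)$.

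\subsection{$\ell_\infty$ loss with sparsity constraint}

The least error of a line of slope $\beta$ is half of $\max_i(y_i^j-\beta x_i)-\min_i(y_i^j-\beta x_i)$. The two extremes occur at vertices of the upper and lower convex hulls of the points $(x_i,y_i^j)$. These vertices change only when $\beta$ passes the slope of a hull edge, so one of those slopes is optimal. The hulls of $T$ points sorted by abscissa can be computed in $O(T)$ operations \cite{andrew}, and a single merge of their two slope lists tests all edges. Thus all best lines are found in $O(JT)$ operations.

Sort the dimensions so that $U_1\geq\cdots\geq U_J$, and let $\eta^\star$ be the optimal value of the dense problem on the first $k$ of them. Every feasible solution has loss at least $\eta^\star$, by restriction to those dimensions. It also has loss at least $U_{k+1}$, since one of the first $k+1$ dimensions is fitted by a line. Choosing the first $k$ dimensions attains $\max\{\eta^\star,U_{k+1}\}$, and is therefore optimal. By Section~\ref{sec:linf}, the total is $O(JT+J\log J+k^2T^9)$.

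\subsection{$\ell_1$ loss with sparsity constraint}

The claim in the proof of Lemma~\ref{lem:l1} holds equally for the two-dimensional space of lines. Hence some best line passes through two observations, and trying all such lines takes $O(JT^3)$ operations.

Apply Lemma~\ref{lem:count}(b) to the functions $f_j-U_j$, with $s=k$, $n=J$, $q=O(T^7)$, and $d=T+1$. By \eqref{eq:F}, this gives $F$ with $K=O(J^2T^7)$ cells in $O(J^2T^7(T+\log J))$ operations, and Lemma~\ref{lem:min} minimizes it. Over all intervals, we use $O(J^2T^8(T+k^2+\log J))$ operations, $O(J^2T^8)$ root isolations, and $O(kJ^2T^8)$ algebraic comparisons. At the optimum, we choose the $k$ dimensions with the smallest $f_j(z^\star)-U_j$. Together with the recovery, this adds $O(JT^4+J\log J)$ operations and algebraic comparisons.

\subsection{Encoding lengths}

Outside the two algebraic primitives, the six algorithms create numbers in only three ways. They evaluate formulas of bounded size, they add polynomially many rationals (this includes all running sums), and they expand $P$, a sum of at most $T$ products of $O(T)$ factors of degree at most one. Each of these enlarges encoding lengths at most polynomially, and they are nested to a depth bounded by an absolute constant. Square roots are taken only of rationals, and numbers from different quadratic fields are only compared. All numbers, including the inputs of the root isolations and algebraic comparisons, therefore have polynomial encoding length. This completes the proof of Theorem~\ref{thm:main}.\qed

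\section{Conclusion}

Writing the errors in terms of chords removes the linear programs from the slope change problem. For the $\ell_\infty$ loss, the slopes, the height at the breakpoint, and the breakpoint itself are then eliminated in turn by one fact about intervals. For the additive losses, one rank identity computes both the lower envelopes and the best supports.

The dependence on $T$ for $p\in\{1,\infty\}$ is still of high degree. We have not settled the questions of \cite{nd} on bringing it close to linear and on fitting several shared breakpoints.

\begin{thebibliography}{99}

\bibitem{amenta}
N.~Amenta, M.~Bern, and D.~Eppstein.
Optimal point placement for mesh smoothing.
\emph{Journal of Algorithms}, 30(2):302--322, 1999.

\bibitem{andrew}
A.~M. Andrew.
Another efficient algorithm for convex hulls in two dimensions.
\emph{Information Processing Letters}, 9(5):216--219, 1979.

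\bibitem{aronov}
B.~Aronov, T.~Asano, N.~Katoh, K.~Mehlhorn, and T.~Tokuyama.
Polyline fitting of planar points under min-sum criteria.
\emph{International Journal of Computational Geometry \& Applications}, 16:97--116, 2006.

\bibitem{asteris}
M.~Asteris, D.~S. Papailiopoulos, and G.~N. Karystinos.
The sparse principal component of a constant-rank matrix.
\emph{IEEE Transactions on Information Theory}, 60(4), 2014. arXiv:1312.5891.

\bibitem{bpr}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem{bloomfield}
P.~Bloomfield and W.~L. Steiger.
\emph{Least Absolute Deviations: Theory, Applications, and Algorithms}.
Birkh\"auser, 1983.

\bibitem{cheney}
E.~W. Cheney.
\emph{Introduction to Approximation Theory}.
McGraw-Hill, 1966.

\bibitem{dearing}
P.~M. Dearing and R.~L. Francis.
A minimax location problem on a network.
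\emph{Transportation Science}, 8(4):333--343, 1974.

\bibitem{diaz}
J.~M. D\'iaz-B\'a\~nez, F.~G\'omez, and F.~Hurtado.
Approximation of point sets by 1-corner polygonal chains.
\emph{INFORMS Journal on Computing}, 12(4):317--323, 2000.

\bibitem{eppstein}
D.~Eppstein.
Quasiconvex programming.
arXiv:cs/0412046, 2004.

\bibitem{hudson}
D.~J. Hudson.
Fitting segmented curves whose join points have to be estimated.
\emph{Journal of the American Statistical Association}, 61(316):1097--1129, 1966.

\bibitem{knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming, Volume 3: Sorting and Searching}.
Addison-Wesley, second edition, 1998.

\bibitem{loos}
R.~Loos.
Computing in algebraic extensions.
In \emph{Computer Algebra: Symbolic and Algebraic Computation}, pages 173--187. Springer, 1982.

\bibitem{nd}
A.~Narula and S.~S. Dey.
Polynomial-time solvability of the multi-dimensional slope change problem.
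arXiv:2611.18547, 2026.

\end{thebibliography}

\end{document}
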